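# Newton's Method without Coercivity for Control Systems with Heterogeneous Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuum of control-affine systems, coupled by finitely many aggregates of the states, whose initial states have a continuous density. The data are smooth, the running cost is strongly convex in the control, and the control set may be any convex polytope. The problem is otherwise nonconvex, and the optimal control may jump as a function of the initial state. We prove that the equation for the aggregates and their multipliers, obtained by solving the individual problems globally, is always semismooth. Newton's method for it converges locally superlinearly for all exogenous inputs if the coupling is convex, and for an open dense set of inputs otherwise. No coercivity, strict complementarity or structure of the jump set is supposed. For slightly smoother data we discretize the set of individuals, in any dimension, with error $O(h)$. In spite of the jumps the error is $O(h^2)$ if the minimized Hamiltonian is smooth or the control constraints satisfy a transversality condition.

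## 1 Introduction

The subject of this paper is the numerical solution of optimal control problems for heterogeneous systems, that is, for a continuum of ordinary control systems ("individuals") that interact through aggregated quantities. Our aim is to obtain fast convergence of Newton's method, and second order accuracy, in nonconvex problems.

Veliov [22] proved quadratic convergence, up to an error $O(h^2)$, for Newton's method applied to a discretized optimality system. He supposed that a solution exists, that the second variation is coercive, that the parameter of heterogeneity is scalar, and that the optimal control is Lipschitz continuous with derivatives of bounded variation. This follows the theory for ordinary systems [12, 13], where coercivity remains the basic supposition [15]. At the global optimum of a nonconvex problem these properties cannot be expected. The individuals may split into groups with different strategies, and the optimal control then jumps across the boundaries between the groups (Skiba sets). These boundaries move with the aggregates, and a linearization of the individual optimality systems does not see this motion.

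We show that heterogeneity itself can replace coercivity. Given the aggregates and their multipliers, we let every individual minimize its Lagrangian globally. The individual responses are discontinuous. Our main result is that their average is semismooth whenever the initial states have a continuous density, however degenerate the Skiba set may be.

The price is a model narrower than that of [22]: the parameter is the initial state, the dynamics is affine in the control, and the aggregates involve only the states and are common to all individuals. The convergence is superlinear rather than quadratic, and a global solver for the individual problems is taken as given.

For mean field games, quadratic convergence of Newton's method is proved in [3, 6, 23] in the presence of diffusion, which excludes jumps. For deterministic games, Bressan and Nguyen [5] prove that the best reply is generically single-valued. Differentiability in the presence of shocks is studied in [21] for one-dimensional conservation laws, and in [14] for viscosity solutions. The idea that aggregation smooths nonconvex behavior is classical in economics [20], and underlies the Newton method of [16], where the individuals choose among finitely many alternatives. We know of no earlier convergence theorem for Newton's method that allows for moving Skiba sets.

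In Section 2 we reduce the problem to an equation for the aggregates. Section 3 proves its semismoothness. We use Minty's parametrization of the graph of a monotone map (see [1]), and obtain semismoothness from pointwise concavity, an idea used for obstacle problems in [9]. Section 4 deals with Newton's method. Section 5 introduces a cubature on the parametrized graph, which needs no detection of the jumps. The error estimate for the resulting method is proved in Section 6.

## 2 The Model and the Optimality Conditions

We consider the problem

$$\min \int_P\Big[l(x(T,p))+\int_0^T\big(L(x(t,p),y(t))+Q(x(t,p),u(t,p))\big)dt\Big]\varrho(p)\,dp+\int_0^T d^\eta(t)\cdot y(t)\,dt,\tag{1}$$

$$\dot x(t,p)=f(x(t,p),y(t))+B(x(t,p))u(t,p),\quad x(0,p)=p,\quad u(t,p)\in U,\tag{2}$$

$$y(t)=\int_P g(x(t,p))\varrho(p)\,dp+d^y(t),\tag{3}$$

where $x,p\in\mathbf R^n$, $y\in\mathbf R^m$, and $u$ is measurable. The exogenous input $d=(d^y,d^\eta)$ belongs to $\mathcal C=C([0,T];\mathbf R^{2m})$. We use the maximum norm in $\mathbf R^{2m}$ and write $\|\cdot\|$ for the supremum norm.

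Let $\partial$ denote Clarke's generalized Jacobian [10]. A locally Lipschitz map $X$ between Euclidean spaces is *semismooth* [18] if, for all $\zeta$ and $v$, the vectors $Mv'$ with $M\in\partial X(\zeta+cv')$ have a limit as $c\downarrow0$, $v'\to v$. The limit is the directional derivative $X'(\zeta;v)$.

*Suppositions:*

(A1) $U$ is convex and compact; $\varrho$ is a continuous probability density on $\mathbf R^n$ with compact support $P$.

(A2) The functions $f,B,g,l,L,Q$ and their derivatives in $(x,y)$ up to order two are continuous, and are bounded for $x\in\mathbf R^n$, $u\in U$ and $y$ in bounded sets.

(A3) $Q(x,\cdot)$ is strictly convex, the minimizer $u^*(x,\xi)$ in
$$H^0(x,\xi)=\min_{u\in U}\,[\xi\cdot B(x)u+Q(x,u)]$$
is locally Lipschitz, and $\nabla H^0$ is semismooth.

Supposition (A3) holds if $U$ is a polytope and $Q\in C^2$ with $Q_{uu}>0$. Indeed, the implicit function theorem on the faces of $U$ shows that $u^*$ and $\nabla H^0$ are then piecewise $C^1$. It also holds for the unit ball with $Q=-\sqrt{1-|u|^2}$, where $H^0$ is as smooth as $B$.

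We call the coupling *convex* if $f$ is independent of $y$ and $L$ is a convex function of $y$ alone. This requires no convexity in $x$.

For $w=(y,\eta)\in L_\infty([0,T];\mathbf R^{2m})$ and $p\in\mathbf R^n$, the *individual problem* is

$$V(p,w)=\min_u J(u,p,w),\qquad J=l(x(T))+\int_0^T[L(x,y)+Q(x,u)+\eta\cdot g(x)]\,dt,$$

subject to (2). The minimum is attained, by weak compactness and convexity in $u$. With $\zeta=(x,\xi)$ we set

$$K(\zeta,w)=\xi\cdot f(x,y)+L(x,y)+\eta\cdot g(x),\quad H=H^0+K,\quad X=(H_\xi,-H_x),\quad G=(K_\eta,K_y).$$

The solutions of $\dot\zeta=X(\zeta,w(t))$ are called *extremals*. They exist on $[0,T]$, since $\dot x$ is bounded and $\dot\xi$ grows at most linearly. Their flow $\Phi_t(\zeta;w)$ is Lipschitz on bounded sets. Below, $w$ ranges over a fixed large ball, and $C$ denotes various constants.

Let $\zeta^u=(x^u,\xi^u)$ be the state and the adjoint corresponding to a control $u$, with $\xi^u(T)=l_x(x^u(T))$. Then

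$$J_p=\xi^u(0),\qquad J_w\mu=\int_0^TK_w(\zeta^u(t),w(t))\mu(t)\,dt.\tag{4}$$

These derivatives are bounded and Lipschitz in $(p,w)$, uniformly in $u$. Hence (cf. [7]) $V$ is Lipschitz, and there is $\kappa\ge1$ such that

$$(p,s)\mapsto V(p,w+s\mu)-\tfrac{\kappa-1}{2}(|p|^2+s^2)\quad\text{is concave if }\|\mu\|\le1.\tag{5}$$

If $u$ is optimal, then $\xi^u(0)$ is a supergradient of $V(\cdot,w)$ at $p$. By the minimum principle $\zeta^u$ is an extremal and $u=u^*(\zeta^u)$. Thus wherever the gradient $\nabla V$ with respect to $p$ exists, hence for a.e. $p$, the optimal control is unique and is given by

$$u(t,p;w)=u^*(\zeta(t,p;w)),\qquad \zeta(t,p;w)=\Phi_t(p,\nabla V(p,w);w).$$

The *aggregated equation* for $w\in\mathcal C$ is

$$R(w)=d,\qquad R(w)(t):=w(t)-\int_PG(\zeta(t,p;w),w(t))\varrho(p)\,dp.\tag{6}$$

The next statement is of a kind familiar for potential mean field games [8].

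**Proposition 1** *Under (A1)–(A3), problem (1)–(3) has a solution. Every optimal control has the form $u(\cdot,\cdot;\hat w)$, where $\hat w$ solves (6).*

**Proof.** The individual controls form a compact metrizable space in the weak $L_2$ topology. We relax the problem to probability measures $\pi$ on pairs $(p,u)$ with first marginal $\varrho\,dp$. Equation (3) becomes a Volterra equation. Its solution $y_\pi$ depends continuously on $\pi$ in the weak topology, and in a Lipschitz way in the total variation norm. The cost is lower semicontinuous, so minimizers exist. Let $\hat\pi$ be any of them, and let $\hat y=y_{\hat\pi}$.

Define $\hat\eta$ by $\hat\eta(t)=\int K_y(\zeta^u(t),\hat w(t))\,d\hat\pi+d^\eta(t)$, where $\hat w=(\hat y,\hat\eta)$. This is a linear backward Volterra equation. The cost of $\pi$ is the value at $y=y_\pi$ of
$$\int J(u,p,(y,\hat\eta))\,d\pi+\int_0^T[d^\eta\cdot y-\hat\eta\cdot(y-d^y)]\,dt .$$
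For $\pi=\hat\pi$ this expression is stationary at $\hat y$, by (4). Passing from $\hat\pi$ to $\hat\pi+\varepsilon(\pi-\hat\pi)$ therefore changes the cost by $\varepsilon\int J(u,p,\hat w)\,d(\pi-\hat\pi)+O(\varepsilon^2)$.

Take for $\pi$ the measure generated by $u(\cdot,\cdot;\hat w)$. It follows that $J=V$ holds $\hat\pi$-a.e., and uniqueness for a.e. $p$ gives $\hat\pi=\pi$. So the relaxed and the original problems have the same minimizers, and (6) holds. Q.E.D.

**Example.** Let $n=m=T=1$, $\dot x=u\in[-1,1]$, $Q=u^2/2$, $L=y^2/2$, $d=0$, and let $\varrho$ be even with $P=[-1,1]$. On $[-2,2]$ let $g(x)=x$, and let $l$ be smooth with $l(x)\ge(|x|-1)^2/2$ and equality for $|x|\ge1/4$. For small $\eta$, completing the square gives
$$u(t,p;w)=\tfrac12\big(\operatorname{sign}(p-\beta)-p+\beta\big)-\int_t^1\eta(s)\,ds,\qquad\beta=\int_0^1s\eta(s)\,ds .$$
Here $\hat w=0$ solves (6), and the control jumps at $p=0$. The derivative in $\beta$ of the mean of the first term is $\frac12-\varrho(\beta)$. Linearizing the individual optimality systems gives only $\frac12$.

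## 3 Semismoothness of the Aggregated Equation

**Theorem 1** *Let (A1)–(A3) hold. Then $R:\mathcal C\to\mathcal C$ is locally Lipschitz and directionally differentiable. It is semismooth at every $w\in\mathcal C$, in the sense that*
$$\frac{R(w+b\mu)-R(w+a\mu)}{b-a}\longrightarrow R'(w;\mu)\quad\text{as }0\le a<b\to0,\ \text{uniformly in }\|\mu\|\le1.\tag{7}$$

We first parametrize the graph of $\nabla V$, with its jumps filled in. By (5), the function $\kappa|p|^2/2-V(p,w)$ is strongly convex with modulus one. Its conjugate

$$W(z,w)=\max_p\,[z\cdot p-\kappa|p|^2/2+V(p,w)]$$

has a Lipschitz gradient, which maps $\mathbf R^n$ onto itself. We write
$$p(z)=\nabla W(z),\qquad Z(z)=(p(z),\kappa p(z)-z),\qquad A=D^2W,\qquad 0\le A\le I.$$
The map $Z$ parametrizes the graph of the superdifferential of $V(\cdot,w)$. Since $\kappa p(z)-z$ is bounded by the Lipschitz constant of $V$, we can fix a ball $\Omega$ outside of which $\operatorname{dist}(p(z),P)\ge1$. If $\varphi(p,\xi)$ is continuous and vanishes for $p\notin P$, the area formula gives

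$$\int\varphi(p,\nabla V(p,w))\,dp=\int\varphi(Z(z))\det A(z)\,dz=:\mathcal I_\varphi[W].\tag{8}$$

The same construction applies to mollifications of $V$ in $p$. All mollifiers below are nonnegative and even. If such functions converge uniformly, then so do $W$ and $Z$. Moreover, $\det A$ and the cofactor matrix $\operatorname{cof}A$ converge weakly\* in $L_\infty$, by the weak continuity of minors [11].

We define $Z$, $A$ and $\mathcal I_\varphi[W]$ by the same formulas for any $W$, convex or not, such that $\nabla W$ is Lipschitz and $\kappa\nabla W-z$ is bounded.

**Lemma 1** *Let $W_0,W_1$ be two such functions and $W_s=(1-s)W_0+sW_1$. If $\varphi\in C^2$ vanishes for large $|p|$, then*
$$\mathcal I_\varphi[W_1]-\mathcal I_\varphi[W_0]=-\int_0^1\!\!\int(W_1-W_0)\,\omega[W_s]\,dz\,ds,\tag{9}$$
*where $\omega[W]=\det A\,\operatorname{tr}(\varphi_{\xi p}+\kappa\varphi_{\xi\xi})(Z)-\operatorname{tr}(\operatorname{cof}A\,\varphi_{\xi\xi}(Z))$.*

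**Proof.** By mollification we may take $W_0,W_1$ smooth. With $\psi=W_1-W_0$,
$$\frac{d}{ds}\mathcal I_\varphi[W_s]=\int\big[(\varphi_p+\kappa\varphi_\xi)\cdot\nabla\psi\,\det A+\varphi\operatorname{tr}(\operatorname{cof}A\,D^2\psi)\big]dz .$$
We have $\operatorname{div}\operatorname{cof}A=0$, $A\operatorname{cof}A=(\det A)I$ and $\nabla(\varphi\circ Z)=A(\varphi_p+\kappa\varphi_\xi)-\varphi_\xi$. Integrating the last term by parts therefore leaves $\int\varphi_\xi\cdot\operatorname{cof}A\,\nabla\psi\,dz$. A second integration by parts gives $-\int\psi\,\omega\,dz$. Q.E.D.

For an extremal $\zeta$ corresponding to $w$, let $\mathcal M(\zeta)$ be the set of measurable matrix functions with $M(t)\in\partial_\zeta X(\zeta(t),w(t))$.

**Lemma 2** *Let $\zeta_k,\zeta_k'\to\zeta$ be extremals for $w_k,w_k'\to w$. Suppose that $c_k>0$, $|\zeta_k'(0)-\zeta_k(0)|\le Cc_k$, and $(w_k'-w_k)/c_k\to\mu$ weakly\* in $L_\infty$. Then a subsequence of $v_k=(\zeta_k'-\zeta_k)/c_k$ converges uniformly to a solution of*
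$$\dot v=Mv+X_w(\zeta,w)\mu,\qquad M\in\mathcal M(\zeta).$$
*Here $M$ is a weak\* limit of functions $M_k(t)\in\operatorname{co}\partial_\zeta X([\zeta_k(t),\zeta_k'(t)],w(t))$.*

**Proof.** The part of $X$ that depends on $w$ is $C^1$. The mean value theorem [10] and measurable selection give $\dot v_k=M_kv_k+X_w(\zeta,w)(w_k'-w_k)/c_k+o(1)$. The functions $v_k$ are bounded in $W^{1,\infty}$, so we can pass to the limit along a subsequence. Finally $M\in\mathcal M(\zeta)$, since $\partial_\zeta X$ is upper semicontinuous with compact convex values. Q.E.D.

For $w\in\mathcal C$ put
$$F^w(w')(t)=\int_PG(\zeta(t,p;w'),w(t))\varrho\,dp,\qquad N^w(t)=\int_PG_w(\zeta(t,p;w),w(t))\varrho\,dp.$$
We regard $N^w$ as a multiplication operator. Its only nonzero block maps the $y$-component to the $\eta$-component, so $I-N^w$ is invertible.

The next lemma rests on the fact that the Hessian of a semiconcave function has locally bounded mass, as does the $L_1$ theory of Hamilton–Jacobi equations [17].

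**Lemma 3** *(i) Let $\|\mu\|\le1$, let $\xi_s$ be the mollification of $\nabla V(\cdot,w+s\mu)$ with radius $\delta\le1$, and let $S=\kappa I-D\xi_s$. For a.e. $s$ and all $p\in P$, $e\in\mathbf R^n$,*
$$|e\cdot\partial_s\xi_s(p)|\le C\,(e\cdot Se)^{1/2}(\operatorname{tr}S)^{1/2},\tag{10}$$
*with $C$ independent of $\delta$.*

*(ii) It holds that*
$$\int_P\|\zeta(\cdot,p;w'')-\zeta(\cdot,p;w')\|_{W^{1,\infty}}\,dp\le C\|w''-w'\|.\tag{11}$$

*(iii) For $w',w''\to w$ in $\mathcal C$,*
$$R(w'')-R(w')=(I-N^w)(w''-w')-[F^w(w'')-F^w(w')]+o(\|w''-w'\|).\tag{12}$$
*The bracket belongs to $\|w''-w'\|\mathcal K^w$, where $\mathcal K^w\subset\mathcal C$ is compact and convex. The bracket is $o(c_k)$ along sequences $w_k',w_k''\to w$ with $(w_k''-w_k')/c_k\to0$ weakly\*.*

**Proof.** (i) Write $w_s=w+s\mu$. By (4), for a.e. $(p,s)$ the derivative $\gamma=\partial_sV(p,w_s)$ equals $\Gamma(p,\nabla V(p,w_s))$, where
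$$\Gamma(\zeta)=\int_0^TK_w(\Phi_t(\zeta;w_s),w_s(t))\mu(t)\,dt.$$
Let $c(p)=\kappa|p|^2/2-V(p,w_s)$. Then $\gamma=\Gamma\circ Z\circ\nabla c$, and $\Gamma\circ Z$ is Lipschitz on bounded sets. Smooth approximation of $c$ shows that $|\partial_e\gamma|\le C|D^2c\;e|$ as measures, on a fixed bounded neighborhood of $P$.

Write $D^2c=\Lambda\sigma$, where $\sigma=\Delta c\ge0$ and $\Lambda$ is positive semidefinite with trace one. Then $|\Lambda e|^2\le e\cdot\Lambda e$. Now $\partial_s\xi_s$, $S$ and $\operatorname{tr}S$ are the mollifications of $\nabla\gamma$, $\Lambda\sigma$ and $\sigma$. The Cauchy–Schwarz inequality gives (10).

(ii) Under the change of variables $z=\kappa p-\xi_s(p)$ we have $A=S^{-1}$ and $S\,dp=\operatorname{cof}A\,dz$. Hence $\int_P\operatorname{tr}S\,dp\le n\operatorname{meas}\Omega$, and $\int_P|\partial_s\xi_s|\,dp\le C$. Integrating in $s$ and letting $\delta\to0$, we see that $w\mapsto\nabla V(\cdot,w)\in L_1(P)$ is Lipschitz. Gronwall's inequality gives (11).

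(iii) Formula (12) follows from (11) and $G\in C^1$. By (11), the bracket divided by $\|w''-w'\|$ is bounded and equicontinuous in $t$. This defines $\mathcal K^w$.

For the last claim put $\mu_k=(w_k''-w_k')/c_k$. The constant in (10) is proportional to the Lipschitz constant of $\Gamma$. The difference quotients in $\zeta$ of $K_w(\Phi_t(\zeta;w_s),w_s(t))$ are bounded and equicontinuous in $t$, because the segments $[w_k',w_k'']$ lie in a compact subset of $\mathcal C$. So the Lipschitz constant of $\Gamma$ with $\mu=\mu_k$ tends to zero, and the initial adjoints differ by $o(c_k)$ in $L_1(P)$. By Lemma 2, the two flows differ by $o(c_k)$ uniformly on bounded sets. Q.E.D.

The following lemma expresses a known property of semismooth maps (cf. [4]).

**Lemma 4** *Let $\mathcal X$ be a separable Banach space. Let $\Theta(x,v)\ge0$ be upper semicontinuous on $\mathcal X\times\mathcal X$ and Lipschitz in $v$, locally uniformly in $x$. Suppose that $\Theta(x+cv',v)\to0$ as $c\downarrow0$, $v'\to v$, for all $x,v$. If $x(\cdot)$ is a locally Lipschitz, a.e. differentiable map from an open subset of a Euclidean space to $\mathcal X$, then $\Theta(x,\partial_ix)=0$ a.e., for each partial derivative $\partial_ix$.*

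**Proof.** By Fubini's theorem it suffices to consider a scalar argument $\alpha$. Take $\alpha_0$ at which $x$ is differentiable and both $\dot x$ and $\Theta(x,\dot x)$ are approximately continuous. We have
$$\Theta(x(\alpha),\dot x(\alpha))\le\Theta(x(\alpha),\dot x(\alpha_0))+C\|\dot x(\alpha)-\dot x(\alpha_0)\|.$$
The right-hand side has approximate limit zero as $\alpha\downarrow\alpha_0$. Q.E.D.

Fix $w\in\mathcal C$ and write $\zeta_z(t)=\Phi_t(Z(z);w)$. We call $p$ *regular* if $\nabla V(p,w)$ exists and, for every $M\in\mathcal M(\zeta(\cdot,p;w))$, the problem

$$\dot v=Mv,\qquad v^x(0)=0,\qquad v^\xi(T)=l_{xx}(x(T))v^x(T)\tag{13}$$

for $v=(v^x,v^\xi)$ has only the zero solution.

**Lemma 5** *(i) For a.e. $z$ the derivative $Y(t)=D_z\zeta_z(t)$ exists for all $t$, and $\dot Y=MY$ for every $M\in\mathcal M(\zeta_z)$.*

*(ii) Almost every $p$ is regular.*

**Proof.** (i) For fixed $t$ apply Lemma 4 to $z\mapsto\zeta_z(t)$, with $\Theta(\zeta,v)=\operatorname{diam}\partial_\zeta X(\zeta,w(t))v$. Its hypothesis follows from (A3). Thus for a.e. $z$ the following holds for a.e. $t$: $Y(t)$ exists and $\partial_\zeta X(\zeta_z(t),w(t))Y(t)$ is a singleton. The difference quotients in $z$ are uniformly Lipschitz in $t$, so they converge for all $t$. By Lemma 2, each column of $Y$ solves $\dot v=Mv$ for some $M\in\mathcal M(\zeta_z)$, and therefore for all of them.

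(ii) Let $\det A(z)>0$. Then $\nabla V$ exists at $p(z)$, since otherwise $p(\cdot)$ would be constant on a segment starting at $z$. Hence $\zeta_z$ is optimal and satisfies $\xi(T)=l_x(x(T))$. This identity can be differentiated in $z$ a.e. on $\{\det A>0\}$.

At such a point, if also (i) holds, the functions $Ya$, $a\in\mathbf R^n$, satisfy the equation and the terminal condition in (13). They form an $n$-dimensional space, because $Y(0)=(A,\kappa A-I)$ is injective. So they are all the solutions satisfying the terminal condition. The initial condition reads $Aa=0$ and forces $a=0$.

Thus $p(z)$ is regular for a.e. $z$ with $\det A(z)>0$. By the area formula, the remaining $z$ have an image of measure zero. Q.E.D.

**Proof of Theorem 1.** The Lipschitz continuity follows from (11). Fix $w$. A *test sequence* consists of numbers $0\le a_k<b_k\to0$ and functions $\mu_k\in\mathcal C$, $\|\mu_k\|\le1$, that converge weakly\* to some $\mu\in L_\infty$. For a function $E$ put
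$$\Delta_kE=\frac{E(w+b_k\mu_k)-E(w+a_k\mu_k)}{b_k-a_k}.$$
Fix $t$ and $\theta\in C^1(\mathbf R^{2n})$. In Steps 1–3 we prove that $\Delta_kE$ converges for every test sequence when
$$E(w')=\int_P\theta(\zeta(t,p;w'))\varrho(p)\,dp .$$
By (11), a small uniform change of $\varrho$ on $P$ changes $\Delta_kE$ uniformly little. So we may suppose that $\varrho$ is smooth, nonnegative and zero outside $P$.

*Step 1: smooth integrands.* We show that $\Delta_k\int\varphi(p,\nabla V(p,\cdot))\,dp$ converges if $\varphi\in C^2$ vanishes for $p\notin P$.

Fix $z$. By (5), the function
$$\psi_k(s)=W(z,w+s\mu_k)-W(z,w)-\kappa s^2/2$$
is concave, being a partial maximum of a jointly concave function. The same holds with $\mu$ in place of $\mu_k$, so the directional derivative $\lambda(z)=W'(z,w;\mu)$ exists.

The functions $K_w(\zeta^u(\cdot),w(\cdot))$, with $u$ arbitrary and $p$ bounded, are bounded and equicontinuous. Hence (4) gives
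$$|W(z,w+s\mu_k)-W(z,w+s\mu)|\le\varepsilon_ks+Cs^2,\qquad\varepsilon_k\to0.$$
It follows that the slopes of $\psi_k$ over $[0,b_k]$ and over $[b_k,2b_k]$ both tend to $\lambda(z)$. By concavity, the slope over $[a_k,b_k]$ lies between them. Thus $\Delta_kW(z,\cdot)\to\lambda(z)$ pointwise and boundedly.

Now apply (8) and (9) with $W_0=W(\cdot,w+a_k\mu_k)$ and $W_1=W(\cdot,w+b_k\mu_k)$. The weights $\omega[W_s]$ are bounded, vanish outside $\Omega$, and converge weakly\* to $\omega[W(\cdot,w)]$. The claim follows.

*Step 2: regular individuals.* Let $p_0$ be regular. Then for $p$ near $p_0$ and $w',w''$ near $w$, any optimal extremals $\zeta',\zeta''$ for $(p,w')$ and $(p,w'')$ satisfy
$$|\zeta''(0)-\zeta'(0)|\le C_{p_0}\|w''-w'\|.$$
Suppose not, and take violating sequences. Their initial adjoints are supergradients, so they converge to $\nabla V(p_0,w)$. Lemma 2, with $c_k=|\zeta_k''(0)-\zeta_k'(0)|$ and $\mu=0$, then yields a nonzero solution of (13), a contradiction.

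The union $O$ of these neighborhoods is an open set of full measure. On each compact subset of $O$ the quotients $\Delta_k\zeta(t,p;\cdot)$ are bounded for large $k$. We show that they converge at every regular $p$. Let $\zeta,\zeta_k,\zeta_k'$ be the optimal extremals for $w$, $w+a_k\mu_k$ and $w+b_k\mu_k$.

Every limit point $\bar v$ of $(\zeta_k'-\zeta)/b_k$ satisfies the boundary conditions in (13) and
$$\dot{\bar v}=X'(\zeta;\bar v)+X_w\mu,$$
where $X'$ is the directional derivative in $\zeta$. By the mean value theorem, the difference of two such functions solves (13) for some $M\in\mathcal M(\zeta)$. So $\bar v$ is unique, and the whole sequence converges. This settles the case $a_k=0$.

Let $a_k>0$. Then also $(\zeta_k-\zeta)/a_k\to\bar v$, so every point of the segment $[\zeta_k,\zeta_k']$ has the form $\zeta+c(\bar v+o(1))$ with $0<c\le b_k$. By semismoothness, the matrices of Lemma 2 satisfy $M_k\bar v\to X'(\zeta;\bar v)$ pointwise. Hence $M\bar v=X'(\zeta;\bar v)$. For any limit point $v$ of $\Delta_k\zeta$, the difference $v-\bar v$ therefore solves (13), and $v=\bar v$.

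By dominated convergence, $\Delta_k\int\chi\varrho\,\theta(\zeta(t,p;\cdot))\,dp$ converges for every $\chi\in C_c^\infty(O)$.

*Step 3: the remainder.* Let $\varphi(\zeta,w')=\theta(\Phi_t(\zeta;w'))$, and let $\varphi_j$ be the mollification of $\varphi(\cdot,w)$ with radius $1/j$. Put $\psi=\varphi-\varphi_j$ and $\beta=(1-\chi)\varrho$, where $0\le\chi\le1$. Then
$$\varrho\varphi=\chi\varrho\varphi+\beta\varphi_j+\beta\psi .$$
Steps 2 and 1 cover the first two terms. It remains to make $\limsup_k|\Delta_k\tilde E|$ arbitrarily small, where $\tilde E(w')=\int\beta\,\psi(p,\nabla V(p,w'),w')\,dp$. The constants below do not depend on $j$ and $\chi$.

Let $\Pi(z)$ be the orthogonal projector onto $\ker A(z)$. Take $z$ as in Lemma 5(i) and $a\in\ker A(z)$, so that $Y(0)a=(0,-a)$. By Lemmas 2 and 5(i),
$$\frac{\varphi(p,\xi-ca,w')-\varphi(p,\xi,w')}{c}\to\theta'(\zeta_z(t))Y(t)a\qquad\text{as }(p,\xi)\to Z(z),\ w'\to w,\ c\downarrow0 .$$
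The derivative of $\varphi_j$ at $Z(z)$ in the direction $(0,-a)$ has the same limit as $j\to\infty$. Consequently the functions
$$\epsilon_j(z)=\limsup_{(\zeta,w')\to(Z(z),w)}\ \max_{e\in\partial_\xi\psi(\zeta,w')}|\Pi(z)e|$$
are uniformly bounded on $\Omega$ and tend to zero a.e.

Replace $\nabla V$ in $\tilde E$ by its mollification, with a radius $\delta_k\to0$ so small that $\Delta_k\tilde E$ changes by at most $1/k$. The resulting quotient is the mean over $s\in[a_k,b_k]$ of $\int\beta\,\frac d{ds}\psi(p,\xi_s(p),w+s\mu_k)\,dp$. The derivative under the integral is bounded in absolute value by $C+\max_{e\in\partial_\xi\psi}|e\cdot\partial_s\xi_s|$. We use (10), the Cauchy–Schwarz inequality, and $S\,dp=\operatorname{cof}A\,dz$. For some $w_k=w+s_k\mu_k$ with $s_k\in[a_k,b_k]$ we obtain

$$|\Delta_k\tilde E|\le\frac1k+C\int\beta\,dp+C\Big(\int_\Omega\beta(p_k(z))\max_{e\in\partial_\xi\psi(Z_k(z),w_k)}e\cdot\operatorname{cof}A_k\,e\;dz\Big)^{1/2}.\tag{14}$$

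Here $p_k,Z_k,A_k$ correspond to the mollification of $V(\cdot,w_k)$, which converges uniformly to $V(\cdot,w)$. Since $0\le\operatorname{cof}A_k\le I$,
$$e\cdot\operatorname{cof}A_k\,e\le2|\Pi e|^2+2|e|^2\operatorname{tr}\big(\operatorname{cof}A_k\,(I-\Pi)\big).$$
The vectors $e$ are bounded, and the trace is linear in the weakly\* convergent $\operatorname{cof}A_k$. So the upper limit of the last integral in (14) is at most
$$C\int_\Omega\epsilon_j^2\,dz+C\int_\Omega\beta(p(z))\operatorname{tr}\big(\operatorname{cof}A\,(I-\Pi)\big)dz .$$

Where $\det A=0$, the range of $\operatorname{cof}A$ lies in $\ker A$, so the trace vanishes. Where $\det A>0$, the area formula shows that $p(z)\in O$ a.e. Hence the second integral, like $\int\beta\,dp$, tends to zero as $\chi\uparrow1$ on $O$. The first tends to zero as $j\to\infty$. Thus $\Delta_kE$ is a Cauchy sequence.

*Step 4: conclusion.* Taking for $\theta$ the components of $G(\cdot,w(t))$, we see that $\Delta_kF^w$ converges for every $t$. By Lemma 3(iii) it converges in $\mathcal C$, and so does $\Delta_kR-(I-N^w)\mu_k$. The limit depends only on $\mu$, since two test sequences with the same $\mu$ can be interlaced. Constant sequences $\mu_k$ give the directional differentiability.

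If (7) failed, then $\|\Delta_kR-R'(w;\mu_k)\|$ would stay away from zero along some test sequence. But $R'(w;\mu_k)$ is within $1/k$ of the quotient for another test sequence with the same $\mu_k$. This contradicts the equality of the limits. Q.E.D.

## 4 Newton's Method for the Aggregated Equation

A locally Lipschitz map from a separable Banach space to a Hilbert space is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure [2, Chapter 6]. We apply this to $R:\mathcal C\to L_2$. By Theorem 1, the derivative $R'(w)$ then exists also in the norm of $\mathcal C$. Hence for $r>0$ the set
$$\mathcal D(w,r)=\operatorname{co}\{R'(w'):\ \|w'-w\|\le r,\ R'(w')\text{ exists}\}$$
is nonempty. We need three properties of these sets.

(D1) (*Approximation*) For fixed $\hat w$ and all $M\in\mathcal D(w,r)$,
$$\|R(w)-R(\hat w)-M(w-\hat w)\|\le o(\|w-\hat w\|)+Cr\qquad\text{as }w\to\hat w,\ r\to0.$$
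For $r=0$ and $M=R'(w)$, compare (7) at $\hat w$ for $a=0$ and for $a\uparrow b$. The general case follows by Lipschitz continuity and convex combination.

(D2) (*Mean values*) Let the parallelepiped $\{w+\sum_i\alpha_ie_i:\ 0\le\alpha_i\le\delta\}$ lie in the open ball of radius $r$ around $w$. Let $\bar m_i$ be the mean of $(R(\cdot+\delta e_i)-R(\cdot))/\delta$ over the face $\alpha_i=0$. Then $\max_i\|Me_i-\bar m_i\|$ can be made arbitrarily small with $M\in\mathcal D(w,r)$. Indeed, by Fubini's theorem $R'$ exists a.e. on some arbitrarily small translates of the parallelepiped, and we average $R'e_i$ over such a translate.

(D3) (*Compactness*) For $M\in\mathcal D(w,r)$ and $\|\mu\|=1$, the distance from $(I-N^w-M)\mu$ to $\mathcal K^w$ tends to zero uniformly as $r\to0$. Every $M\in\mathcal D(w,r)$ is Fredholm of index zero. Both facts follow from (12) and the block structure of the operators $N^{w'}$.

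We call $w$ *nondegenerate* if, for some $r>0$, the operators in $\mathcal D(w,r)$ have uniformly bounded inverses. A *Newton sequence* is defined by
$$w^{k+1}=w^k-M_k^{-1}(R(w^k)-d),\qquad M_k\in\mathcal D\big(w^k,\|R(w^k)-d\|^2\big),$$
and stops if $R(w^k)=d$. One may take $M_k=R'(w^k)$ whenever it exists.

**Theorem 2** *Let (A1)–(A3) hold.*

*(i) If the coupling is convex, then for every $d$ equation (6) has exactly one solution, and it is nondegenerate.*

*(ii) For any coupling, the set of $d\in\mathcal C$ for which all solutions of (6) are nondegenerate is open and dense.*

*(iii) Let $\hat w$ be a nondegenerate solution. Every Newton sequence starting sufficiently close to $\hat w$ is well defined, and either stops at $\hat w$ or converges to it with $\|w^{k+1}-\hat w\|=o(\|w^k-\hat w\|)$. Moreover,*
$$\int_P\|u(\cdot,p;w^k)-u(\cdot,p;\hat w)\|\,dp\le C\|w^k-\hat w\|.$$

**Proof.** Part (iii) follows from (D1), which also shows that $\hat w$ is an isolated solution, and from (11).

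Let $\partial R(w)$ be the set of pointwise limits of sequences $M_i\in\mathcal D(w,r_i)$ with $r_i\to0$. By (D3) and separability, every such sequence has a pointwise convergent subsequence. If $w$ is degenerate, the Fredholm alternative gives such a sequence and unit vectors $\mu_i$ with $M_i\mu_i\to0$. By (D3) a subsequence of $\mu_i$ converges. So $w$ is nondegenerate if all $M\in\partial R(w)$ are injective.

(i) Here $R(y,\eta)=(y-F(\eta),\ \eta-L_y(y))$, where $F(\eta)$ is the mean of $g$ along the optimal individual trajectories. Adding the optimality inequalities for $\eta$ and $\eta'$ gives
$$\int_0^T(F(\eta)-F(\eta'))\cdot(\eta-\eta')\,dt\le0 .$$
For two solutions this means $\int(L_y(y)-L_y(y'))\cdot(y-y')\,dt\le0$. Convexity yields $L_y(y)=L_y(y')$, hence $\eta=\eta'$ and $y=y'$. Existence follows from Proposition 1.

Every $M\in\partial R(w)$ has the form $M(\mu^y,\mu^\eta)=(\mu^y-\Lambda\mu^\eta,\ \mu^\eta-L_{yy}\mu^y)$, with $\int\mu^\eta\cdot\Lambda\mu^\eta\,dt\le0$. If $M\mu=0$, then $\int\mu^y\cdot L_{yy}\mu^y\,dt\le0$. Thus $\mu^\eta=L_{yy}\mu^y=0$, and then $\mu^y=0$.

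(ii) We combine Smale's reduction [19] with Lemma 4. First, $R$ is proper. If $R(w)$ stays in a compact set, then $y$ is bounded and equicontinuous. The estimates $|\xi(t)|\le C(1+\int_t^T|\eta|)$ and $|\eta(t)|\le C(1+\sup_p|\xi(t)|)$ bound $\eta$, and its equicontinuity follows. The degenerate points form a closed set, so their image is closed. By separability and Baire's theorem, it suffices to find a ball around each $w_0$ whose degenerate points have an image with empty interior.

Write $R=I-N^{w_0}-F$. Let $\Pi$ be piecewise linear interpolation on a fine partition of $[0,T]$, with range $\mathcal E$. By (12), we can choose the partition and an open ball around $w_0$ so that $(I-\Pi)F$ has Lipschitz constant at most $\frac12\|(I-N^{w_0})^{-1}\|^{-1}$ on the ball. Then $R_1=R+\Pi F$ is a bi-Lipschitz map of the ball onto an open set. For the same reason, each $M\in\partial R(w)$ with $w$ in the ball differs from an invertible operator by an operator with range in $\mathcal E$. Therefore $\dim M^{-1}(\mathcal E)=\dim\mathcal E$.

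Fix $d$. The points of the ball with $R(w)\in d+\mathcal E$ are $w(\alpha)=R_1^{-1}(d+\alpha)$, where $\alpha$ ranges over an open subset of $\mathcal E$. The maps $w(\cdot)$ and $\Psi(\alpha)=R(w(\alpha))-d\in\mathcal E$ are Lipschitz. The first is a.e. differentiable in $L_2$. It is then a.e. differentiable in $\mathcal C$, since by (12) its difference quotients with steps tending to zero are relatively compact.

By (D1), Lemma 4 applies to $\Theta(w,v)=\lim_{r\downarrow0}\operatorname{diam}\mathcal D(w,r)v$. Together with (D2) for a segment, it shows that for a.e. $\alpha$
$$M\,Dw(\alpha)=D\Psi(\alpha)\quad\text{for all }M\in\partial R(w(\alpha)).$$
By the area formula, for a.e. $e\in\mathcal E$ this identity holds, with $D\Psi(\alpha)$ invertible, at all $\alpha\in\Psi^{-1}(e)$. At such $\alpha$ the range of $Dw(\alpha)$ is all of $M^{-1}(\mathcal E)$, by dimension. This space contains $\ker M$, and $M$ is injective on it. So $w(\alpha)$ is nondegenerate.

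Thus the image of the degenerate points of the ball meets every $d+\mathcal E$ in a null set, and has empty interior. Q.E.D.

## 5 Implementation

The integrand in (6) is discontinuous, so a cubature with fixed nodes in $P$ is in general no better than first order. We place the mesh in the variable $z$ instead, since $W$ always has a Lipschitz gradient. We add the supposition

(A4) The gradient of $\varrho$ exists and is Lipschitz; the second derivatives of $f,g,L$ are locally Lipschitz.

Given $w$ and a small $h>0$, take numbers $W_j$, $j\in\mathbf Z^n$, with $|W_j-W(hj,w)|\le h^2$. Let $b$ be the tensor product of centered quadratic B-splines, and put
$$W_h(z)=\sum_jW_j\,b(z/h-j),\qquad Z_h=(\nabla W_h,\ \kappa\nabla W_h-z).$$
This local approximation reproduces affine functions, hence
$$|D^i(W_h-W)|\le Ch^{2-i},\qquad i=0,1,2.\tag{15}$$
On each cell $h(j+[-\frac12,\frac12]^n)$ use the product Gauss rule with $n$ nodes in each direction. With $z_i$ and $\gamma_i$ denoting all the nodes and weights, define
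$$\mathcal I^h(\varphi)=\sum_i\gamma_i\,\varphi(Z_h(z_i))\det D^2W_h(z_i),$$
$$R_h(w)(t)=w(t)-\mathcal I^h\big(\varrho\,G(\Phi_t(\cdot\,;w),w(t))\big),\qquad N_h(t)=\mathcal I^h\big(\varrho\,G_w(\Phi_t(\cdot\,;w),w(t))\big).$$

Only $O(h^{-n})$ nodes contribute, and each requires one initial value problem. Each $W_j$ is the approximate value of a concave maximization in $n$ variables. The ellipsoid method finds it from $O(\log(1/h))$ individual problems, which supply values and supergradients.

The Newton operator can be built from values of $R_h$. Let $e_1,\dots,e_\nu$ be the hat functions of a uniform partition of $[0,T]$, multiplied by the coordinate vectors of $\mathbf R^{2m}$. Let $\ell_i(\mu)$ be the mean of the corresponding component of $\mu$ over the support of $e_i$, and let $\Pi_\nu\mu=\sum_i\ell_i(\mu)e_i$. Then $\|\Pi_\nu\|\le1$, and the primitive of $\mu-\Pi_\nu\mu$ is $O(\|\mu\|/\nu)$.

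For $\delta>0$ let $m_i$ be the mean of $(R_h(w'+\delta e_i)-R_h(w'))/\delta$ over the points
$$w'=w+\sum_{j\ne i}\alpha_je_j,\qquad\alpha_j\in\{\delta/\nu^2,2\delta/\nu^2,\dots,\delta\}.$$
Define
$$M_h(w,\delta)\mu=(I-N_h)(\mu-\Pi_\nu\mu)+\sum_i\ell_i(\mu)m_i .$$
The inversion of this operator reduces to a linear system of size $\nu$. The method is

$$w^{k+1}=w^k-M_h(w^k,\delta_k)^{-1}(R_h(w^k)-d).\tag{16}$$

## 6 Error Analysis

We begin with the cubature. Below, $c_0$ is a sufficiently large constant determined by (15) and $\kappa$.

**Lemma 6** *Let $\varphi(p,\xi)$ be locally Lipschitz and vanish for $p\notin P$. Suppose that for $z\in\Omega$, on the ball of radius $c_0h$ around $Z(z)$, the function $\varphi$ differs from an affine function by a function with Lipschitz constant $\tau(z)$, where $\tau$ is measurable. Then*
$$|\mathcal I^h(\varphi)-\mathcal I_\varphi[W]|\le Ch\Big(h+\int_\Omega\tau(z)\,dz\Big),$$
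*where $C$ depends on $\varphi$ only through its Lipschitz constant on a fixed bounded set.*

**Proof.** Let $\varphi^h$ be the mollification of $\varphi$ with radius $h$. On the segment $[Z(z),Z_h(z)]$ we have $|\varphi-\varphi^h|\le h\tau(z)$ and $|D^2\varphi^h|\le C\tau(z)/h$. Applying Lemma 1 to $\varphi^h$ and using (15), we obtain
$$|\mathcal I_\varphi[W_h]-\mathcal I_\varphi[W]|\le Ch\int_\Omega\tau\,dz.$$

On each cell, $\det D^2W_h$ is a bounded polynomial of degree at most $2n-2$ in each variable. The Gauss rule is exact for its product with an affine function. Every contributing cell lies in $\Omega$. For each $z$ in it, $\varphi\circ Z_h$ is within $Ch(h+\tau(z))$ of an affine function on the cell. Summing the errors over the cells completes the proof. Q.E.D.

The jumps of the optimal control do not enter this estimate. Only the smoothness of the flow does, and this can be affected by the control constraints. Let $\hat\zeta_z$ be the extremals $\zeta_z$ corresponding to $\hat w$; they include those that fill in the jumps.

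*Transversality.* There is a closed set $\Sigma\subset\mathbf R^{2n}$ such that $D^2H^0$ exists and is Lipschitz on every ball disjoint from $\Sigma$, with a constant that is uniform on bounded sets. Moreover,
$$\operatorname{meas}\{(t,z)\in[0,T]\times\Omega:\ \operatorname{dist}(\hat\zeta_z(t),\Sigma)\le r\}\le Cr\qquad\text{for }r>0.$$

If $D^2H^0$ is locally Lipschitz everywhere, this holds automatically with $\Sigma=\emptyset$. For a polytope $U$ and smooth $B,Q$, one takes for $\Sigma$ the set where the active constraints change.

**Lemma 7** *Under (A1)–(A4), $\|R_h(w)-R(w)\|+\|N_h-N^w\|\le Ch$. If Transversality holds at $\hat w$ and $\|w-\hat w\|\le1$, then*
$$\|R_h(w)-R(w)\|\le Ch\big(h+\|w-\hat w\|^{1/2}\big).$$

**Proof.** The first claim is Lemma 6 with constant $\tau$.

For the second, put $r=h+\|w-\hat w\|^{1/2}$. The functions $W(\cdot,w)$ and $W(\cdot,\hat w)$ differ by $O(r^2)$ and have Lipschitz gradients. So their gradients differ by $O(r)$. Any two extremals $\zeta',\zeta''$ for $w$ that start within $c_0h$ of $Z(z)$ therefore stay within $Cr$ of $\hat\zeta_z$.

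Let $T_z$ be the set of times at which $\operatorname{dist}(\hat\zeta_z(t),\Sigma)\le Cr$, and fix $M\in\mathcal M(\hat\zeta_z)$. The difference $v=\zeta''-\zeta'$ satisfies
$$|\dot v-Mv|\le C(r+\mathbf 1_{T_z}(t))|v|.$$
By Gronwall's inequality, on this ball of initial points the flow differs from a linear map by a map with Lipschitz constant $\tau(z)=C(r+\operatorname{meas}T_z)$. Since $\varrho$ and $G$ have locally Lipschitz derivatives, the integrand in $R_h$ satisfies the hypothesis of Lemma 6 with a multiple of $\tau$, uniformly in $t$. Transversality gives $\int_\Omega\tau\,dz\le Cr$. Q.E.D.

We can now state the error estimate for the method.

**Theorem 3** *Let (A1)–(A4) hold, and let $\hat w$ be a nondegenerate solution of (6). Put $\iota=2$ if Transversality holds at $\hat w$, and $\iota=1$ otherwise. For every $q\in(0,1)$ there exist $\nu$, $c$ and $r>0$ with the following property. Let $h>0$, $\|w^0-\hat w\|\le\varepsilon$, and*
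$$\varepsilon_k=\max\{q^k\varepsilon,\ ch^\iota\},\qquad\delta_k=\varepsilon_k/\nu .$$
*If $\varepsilon_0\le r$, then the iteration (16) is well defined, and for all $k$*
$$\|w^k-\hat w\|\le\varepsilon_k,\qquad\int_P\|u(\cdot,p;w^k)-u(\cdot,p;\hat w)\|\,dp\le C\varepsilon_k .$$

**Proof.** Suppose that $\|w^k-\hat w\|\le\varepsilon_k$. All points used in step $k$ lie within $\delta_k$ of $w^k$, hence within $2\varepsilon_k$ of $\hat w$. By Lemma 7 we have $\|R_h-R\|\le\varepsilon_k/\nu^3$ at these points, provided that $c$ is large enough, depending on $\nu$.

Thus $m_i$ differs by $O(\nu^{-2})$ from the mean $\bar m_i$ in (D2). So there is $M\in\mathcal D(w^k,2\delta_k)\subset\mathcal D(\hat w,3r)$ with $\|m_i-Me_i\|\le C\nu^{-2}$ for all $i$. For $M_h=M_h(w^k,\delta_k)$ this gives
$$\|M_h-M\|\le\frac C\nu+2\|N_h-N^{\hat w}\|+\|(I-N^{\hat w}-M)(I-\Pi_\nu)\| .$$

The second term tends to zero with $r$, by Lemma 7 and (11). The third tends to zero as $\nu\to\infty$ and $r\to0$, by the last claim of Lemma 3(iii). Indeed, $(I-\Pi_\nu)\mu_\nu\to0$ weakly\* for every bounded sequence $\mu_\nu$.

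For large $\nu$ and small $r$, nondegeneracy therefore gives $\|M_h^{-1}\|\le C$, with $C$ independent of $\nu$, $h$ and $k$. By (D1),
$$\|w^{k+1}-\hat w\|\le C\big(\|M_h-M\|\varepsilon_k+o(\varepsilon_k)+\delta_k+\varepsilon_k/\nu^3\big).$$
Choose $\nu$ and $r$ so that the right-hand side is at most $q\varepsilon_k\le\varepsilon_{k+1}$, and then choose $c$. This completes the induction. The estimate for the controls follows from (11). Q.E.D.

For a convex coupling, $u(\cdot,\cdot;\hat w)$ is the unique global optimum. If in addition (A4) holds and $D^2H^0$ is locally Lipschitz, Theorems 2 and 3 give second order accuracy, in any dimension of $P$, with no supposition about the solution. From a sufficiently close starting point, this accuracy is reached after $O(h^{-n}\log^2(1/h))$ individual problems.

The number of evaluations of $R_h$ per step is independent of $h$, but our construction makes it large, and we have not tried to reduce it. We have also left time continuous. The proof uses only the bounds in Lemma 7, so a time discretization that adds $O(h^\iota)$ to them leaves Theorem 3 valid.
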